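# The Price of Ignoring Service Times: Sharp Bounds for Two-Source Cyclic Schedulers With Packet Drops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sources send status updates over a shared channel with random service times and independent packet drops. Even without acknowledgements, the transmitter learns how long each service took. A cyclic scheduler discards this information, and we determine how much age of information (AoI) this can cost. We consider non-preemptive schedulers that never idle, and arbitrary independent service times with finite variance. Every scheduler that observes the service times can be matched by cyclic schedulers, for both sources at once, up to any factor larger than the golden ratio. This constant is best possible, and the worst case occurs when one source is lossless. If the scheduler also observes the drops, the exact constant is $(1+\sqrt{5+4p})/2$, where $p$ is the larger drop probability. For any number of sources, we prove the bounds $2$ and $2+p$ for the weighted AoI, and we show that the golden ratio already fails for three sources.

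## I. Introduction

The freshness of a source at a remote monitor is commonly measured by its AoI, the time elapsed since the newest delivered sample was taken. When several sources share a channel, a simple way to keep their ages low is to repeat a fixed pattern of transmissions. Gamgam, Akar and Ulukus [2] found the best such *cyclic* scheduler for two sources with heterogeneous random service times. Liyanaarachchi, Ulukus and Akar [1] added packet drops, computed the mean AoI of every two-source pattern, and constructed near-optimal patterns by spreading the sources uniformly. References [3], [4] give heuristic designs for many sources.

The guarantees in [1]–[3] compare cyclic schedulers with each other. The motivation in [1] is that the transmitter knows the service times but not the drops, and so cannot track the ages. Such a transmitter can still adapt. After an unusually long service, it knows that both sources are stale and can turn to the more important one. We call such schedulers *timing-aware*, and ask how much the best cyclic scheduler loses against them.

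The closest guarantees that we know concern randomized schedulers. With unit service times and packet drops, the best stationary randomized scheduler is within a factor $2$ of the best age-aware one [5]. Reference [6] gives constant factors for updates of unequal sizes. For general service times, [7] proves a factor that is $4$ at best, in a different model with random arrivals, transmission costs and idling. Observed service times are used in [8] to decide how long a single source should wait, and estimated ages are used for scheduling in [9]. To our knowledge, the worst-case loss of cyclic scheduling in the model of [1] has not been determined, even without drops. It is an adaptivity gap in the sense of [10].

Our contributions, all for non-preemptive schedulers that never idle, are as follows:

- For two sources, the worst-case ratio between the best cyclic and the best timing-aware weighted AoI is exactly $\varphi=(1+\sqrt5)/2$. For each fixed pair of drop probabilities, it is at least $4/3$.
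- Against schedulers that also observe the drops, the two-source worst-case ratio is exactly $(1+\sqrt{5+4p})/2$ for every pair of drop probabilities with maximum $p$.
- If both service times are unbounded (e.g., exponential), timing-aware schedulers strictly beat the cyclic optimum, except possibly at one value of the weights.
- For any number of sources, the two ratios are at most $2$ and $2+p$. For three sources, the first can exceed $\varphi$.

## II. System Model

We use the model of [1], with sources $S_1,\dots,S_N$. Sections IV and V take $N=2$. When a service ends, the transmitter immediately selects a source, samples it, and serves the sample without preemption.

A service of $S_i$ lasts a random time $X_i\ge0$ with mean $s_i>0$ and variance $v_i<\infty$. Its packet is dropped with probability $p_i<1$. Given the selected source, the service time and the drop are independent of each other and of the past. Define
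$$
\sigma_i=\frac{s_i}{1-p_i},\qquad \kappa_i=\frac{v_i}{2s_i},\qquad K_i=\frac{\mathbb E[X_i^2]}{2s_i}=\kappa_i+\frac{s_i}{2}.
$$

The age $\Delta_i(t)$ starts at zero and grows at unit rate. At the end of a successful service of $S_i$, it falls to the length of that service. Let $t_n$ be the end of the $n$th service. As in [8], the mean AoI is
$$
\bar\Delta_i=\limsup_{n\to\infty}\frac{\mathbb E\int_0^{t_n}\Delta_i(t)\,dt}{\mathbb E[t_n]}. \tag{1}
$$
The weighted AoI is $\sum_i w_i\bar\Delta_i$, where $w_i>0$ and $\sum_i w_i=1$.

We compare three classes of schedulers:

- A *cyclic* scheduler repeats a finite pattern containing every source.
- A *timing-aware* scheduler may use all past service times and private randomness.
- An *age-aware* scheduler may also use all past drops.

The infima of the weighted AoI over these classes are $J_C\ge J_T\ge J_A$, respectively. Finally, let
$$
\bar p=\max_i p_i,\qquad \rho(p)=\frac{1+\sqrt{5+4p}}{2},
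$$
so that $\rho(p)^2-\rho(p)=1+p$ and $\rho(0)=\varphi$.

## III. AoI Analysis

### A. Cyclic Schedulers

Suppose that a pattern has $u_j$ instances of $S_j$. The *time share* of $S_j$ is $y_j=u_js_j/\sum_l u_ls_l$. Define
$$
L_i(y)=s_i+\frac{(1+p_i)\sigma_i}{2y_i}+\sum_j y_j\kappa_j,\qquad
U_i(y)=L_i(y)+\sum_{j\ne i}\frac{y_js_j}{2}.
$$

**Lemma 1.** *Every cyclic scheduler satisfies $\bar\Delta_i\ge L_i(y)$. For any positive counts $u_j$, some pattern satisfies $\sum_i w_i\bar\Delta_i\le\sum_i w_iU_i(y)$. If $N=2$, one pattern minimizes both ages for the given counts and satisfies $\bar\Delta_i\le U_i(y)$ for $i=1,2$.*

*Proof.* Fix $i$, and write $p=p_i$ and $d=s_i/y_i$. In steady state, a successful service of $S_i$ is equally likely to be any of its $u_i$ instances. Let $T$ be the time from its start to the start of the next successful service of $S_i$. The length of that next service is independent of $T$, so the usual area decomposition gives
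$$
\bar\Delta_i=s_i+\frac{\mathbb E[T^2]}{2\mathbb E[T]}.
$$

Let $W_n$ be the time from the start of a uniformly chosen instance of $S_i$ to the start of the $n$th following one. Let $R_{n,j}$ count the instances of $S_j$ in between, and put $V_n=\operatorname{Var}(\sum_{j\ne i}s_jR_{n,j})$. Since $\mathbb E[R_{n,j}]=nu_j/u_i$,
$$
\mathbb E[W_n]=nd,\qquad \mathbb E[W_n^2]=n^2d^2+2nd\sum_j y_j\kappa_j+V_n .
$$
The law of $T$ is the mixture of the laws of $W_n$ with weights $(1-p)p^{n-1}$. Therefore,
$$
\bar\Delta_i=L_i(y)+\frac{(1-p)^2}{2d}\sum_{n\ge1}p^{n-1}V_n. \tag{2}
$$
This proves the lower bound.

For the upper bound, choose independent uniform phases $\psi_j\in[0,1)$. Place $S_j$ at the points $(m+\psi_j)/u_j$, $m\in\mathbb Z$, and serve the sources in the order of these points. Ties have probability zero.

Each $R_{n,j}$ is now the floor or the ceiling of $nu_j/u_i$, so its variance is at most $nu_j/u_i$. Given the starting point, the $R_{n,j}$, $j\neq i$, are independent with means $nu_j/u_i$. Hence the average of $V_n$ over the phases is at most $n\sum_{j\ne i}s_j^2u_j/u_i$. By (2), the average of $\bar\Delta_i$ is at most $U_i(y)$, so some choice of phases meets the weighted bound.

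If $N=2$, then $V_n$ involves only one count, and its bound holds for every choice of phases without ties. Moreover, a law on two adjacent integers has the least variance among integer laws with the same mean. The pattern therefore minimizes (2) for both sources. ∎

**Remark 1.** For $N=2$, (2) is the age expression of [1] written with time shares. Following [1], we call the minimizing pattern the *uniform arrangement*. Merging arithmetic progressions is the classical construction of billiard words [11].

### B. Adaptive Schedulers

**Lemma 2.** *Consider an age-aware scheduler with finite mean ages. Set $\gamma_i=1$; if the scheduler is timing-aware, one may instead set $\gamma_i=1+p_i$. There are $x_i>0$ with $\sum_i x_i=1$ such that, for every $i$,*
$$
\bar\Delta_i\ge \sigma_i+x_iK_i+\sum_{j\ne i}x_jK_j, \tag{3}
$$
$$
\bar\Delta_i\ge \sigma_i+x_iK_i+\frac{\gamma_i\sigma_i(1-x_i)^2}{2x_i}, \tag{4}
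$$
$$
\bar\Delta_i\ge s_i+\frac{\gamma_i\sigma_i}{2x_i}. \tag{5}
$$

*Proof.* Let $Z_k$ be the length of service $k$, and let $a_{i,k}$ be the age of $S_i$ when it starts. The area under $\Delta_i$ during this service is $a_{i,k}Z_k+Z_k^2/2$.

Finite mean ages imply that the Cesàro averages of $\sum_i\mathbb E[a_{i,k}]$ are bounded. We can therefore let $n\to\infty$ along a subsequence on which all $\mathbb E[a_{i,n+1}]$ are bounded. Let $n_i$ count the services of $S_i$ among the first $n$. Passing to a further subsequence, assume $s_i\mathbb E[n_i]/\mathbb E[t_n]\to x_i$ for every $i$. Then $\sum_i x_i=1$.

Fix $i$, and write $a_k=a_{i,k}$, $p=p_i$ and $m=n_i$. Let $\mathcal D$ be the set of successful services of $S_i$ among the first $n$. Summing $a_{k+1}=a_k+Z_k-a_k\mathbf 1\{k\in\mathcal D\}$ gives
$$
\sum_{k\in\mathcal D}a_k=t_n-a_{n+1}. \tag{6}
$$
The length and the success of a service of $S_i$ are independent of $a_k$. The expected area during the services of $S_i$ is thus
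$$
\sigma_i\,\mathbb E[t_n-a_{n+1}]+s_iK_i\,\mathbb E[n_i].
$$
After division by $\mathbb E[t_n]$, this tends to $\sigma_i+x_iK_i$. Each service of another source $S_j$ contributes at least $s_jK_j$ in expectation, which proves (3).

For (4) and (5), we *mark* some services: those of the other sources for (4), and all services for (5). Cut the first $n$ services just before each service in $\mathcal D$. Let $Q_0,Q_1,\dots$ be the marked times in the resulting pieces, and let $Q$ be their sum. We claim that
$$
\mathbb E\sum_h Q_h^2\ \ge\ \frac{(\mathbb E Q)^2}{1+(1-p)\mathbb E[m]/\gamma_i}. \tag{7}
$$
For $\gamma_i=1$, this is the Cauchy–Schwarz inequality, since the expected number of pieces is $1+(1-p)\mathbb E[m]$.

For a timing-aware scheduler, condition on the selected sources and all service times. The drops remain independent, with their original probabilities. Cut before *every* service of $S_i$, and let $O=(O_0,\dots,O_m)$ list the marked times in these finer pieces. Pieces $l$ and $l'$ lie in the same coarse piece with probability $p^{|l-l'|}$. The conditional mean of $\sum_h Q_h^2$ is therefore $O^{\mathsf T}\Gamma O$, where $\Gamma=(p^{|l-l'|})$ is positive definite.

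For $m\ge1$, the vector $z=(1,1-p,\dots,1-p,1)/(1+p)$ satisfies $\Gamma z=\mathbf 1$. The Cauchy–Schwarz inequality gives
$$
O^{\mathsf T}\Gamma O\ge\frac{(z^{\mathsf T}\Gamma O)^2}{z^{\mathsf T}\Gamma z}=\frac{Q^2}{1+m(1-p)/(1+p)}.
$$
The resulting bound also holds for $m=0$. Since $(a,b)\mapsto a^2/b$ is jointly convex, taking expectations proves (7).

Within a coarse piece, the age is at least the time since the piece began. The area during the other sources' services is therefore at least $\sum_h Q_h^2/2$. Combining (7) with the area during the services of $S_i$ gives (4).

When all services are marked, the total area equals $\sum_h Q_h^2/2+\sum_{k\in\mathcal D}a_kZ_k$. By (6), the last sum has mean $s_i\mathbb E[t_n-a_{n+1}]$. Now (7) gives (5). It also shows that $x_i=0$ would force $\bar\Delta_i=\infty$. ∎

**Remark 2.** For $\gamma_i=1$, (5) is the usual convexity bound, as in [5]. The sharp constants come from using (3) and (4) together. A source's own residual term $x_iK_i$ appears in both. The residual term of the other sources and the spacing term enter only through their maximum, whereas a cyclic scheduler pays for variance and spacing additively.

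## IV. Replacing an Adaptive Scheduler by a Cyclic One

The cyclic scheduler does not simply copy the time shares $x_i$. It gives a rarely served source a larger share.

**Theorem 1.** *Let $N=2$, and let $\pi$ be a scheduler with finite mean ages. Put $r=\varphi$ if $\pi$ is timing-aware, and $r=\rho(\bar p)$ if $\pi$ is age-aware. For every $\epsilon>0$, some cyclic scheduler with the uniform arrangement satisfies*
$$
\bar\Delta_i\le(r+\epsilon)\,\bar\Delta_i^{\pi},\qquad i=1,2.
$$
*In particular, $J_C\le\varphi J_T$ and $J_C\le\rho(\bar p)J_A$.*

*Proof.* Take $x$ from Lemma 2, and label the sources so that $x_1\le1/2$. Let $\theta=\varphi^{-2}$ in the timing-aware case and $\theta=3/7$ in the age-aware case. Set
$$
y_1=\max\{x_1,\ \min(rx_1,\theta)\},\qquad y_2=1-y_1 .
$$
We show that $U_i(y)\le r\bar\Delta_i^\pi$ for both sources. The theorem then follows from Lemma 1, because $U_i$ is continuous and the time shares of finite patterns are dense.

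Fix either source, drop its index, and use primes for the other source. We have $y\le rx$ and $y'\le rx'$. At least one of the following cases holds:

- (A) $y=rx$;
- (B) $y=\theta$ and $x\le\theta$;
- (C) $y=x\ge\theta$;
- (D) $x\ge y\ge1-\theta$.

Choose the time unit so that $\sigma=2$ for this source, and write $\bar\Delta=\bar\Delta^\pi$. Then
$$
U=2(1-p)+\frac{1+p}{y}+y\kappa+y'K',
$$
and (3)–(5) become
$$
\bar\Delta\ge 2+(1-p)x+x\kappa+x'K', \tag{8}
$$
$$
\bar\Delta\ge 2+(1-p)x+x\kappa+\gamma x'^2/x, \tag{9}
$$
$$
\bar\Delta\ge 2(1-p)+\gamma/x. \tag{10}
$$
Let $\lambda=y/x$ and $\lambda'=y'/x'$.

*Timing-aware case.* Here $\gamma=1+p$, $r-1=1/r$ and $\theta=2-r$.

In cases (A)–(C), we have $\lambda'\le1\le\lambda\le r$. Add (8), (9) and (10) with weights $\lambda'$, $\lambda-\lambda'$ and $r-\lambda$, discarding the terms $(1-p)x$. The coefficients of $\kappa$ and $K'$ then equal those in $U$. Using $(\lambda-\lambda')x'=\lambda-1$, we obtain
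$$
x(r\bar\Delta-U)\ge 2pf+(1-p)g,
$$
where
$$
f=r-1+x-\frac xy,\qquad g=f+(2r-2)x-y .
$$
Both quantities are nonnegative in each case:

| Case | $f$ | $g$ |
|---|---|---|
| (A) | $x$ | $(r-1)x$ |
| (B) | $r^{-1}-rx$ | $r^{-3}-r^{-2}x$ |
| (C) | $x-\theta$ | $x-\theta+(2r-3)x$ |

In case (D), we have $x,y\ge1/r$. Multiplying (8) by $r$ gives
$$
r\bar\Delta-U\ge 2r+(1-p)-2(1-p)-(1+p)r=(1-p)(r-1)\ge0 .
$$

*Age-aware case.* Here $\gamma=1$. Adding (8) and (9) with weights $\lambda'$ and $r-\lambda'$ gives $r\bar\Delta-U\ge F$, where
$$
F=2r+r(1-p)x+\frac{(rx'-y')x'}{x}-2(1-p)-\frac{1+p}{y}. \tag{11}
$$
Substituting $x'=1-x$ and $y'=1-y$ gives
$$
F=\frac{r-1+y}{x}+1-y+r(2-p)x-2(1-p)-\frac{1+p}{y}. \tag{12}
$$
For fixed $r$, we have $\partial F/\partial p=2-rx-1/y\le2-y-1/y\le0$. It thus suffices to treat $p=\bar p=r^2-r-1$.

In case (A), (12) equals $r-1+2p+r(1-p)x$, which is positive.

In case (C), (12) equals
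$$
2p-\frac{(r-1)^2}{x}+\big(r(2-p)-1\big)x,
$$
which increases with $x$. Its value at $x=3/7$ is $(-9r^3+2r^2+83r-100)/21$. The numerator is concave on $[1.6,2]$ and takes the values $1.056$ and $2$ at the endpoints. Hence $F>0$.

In case (B), fix $y=3/7$ in (12). For $x\le3/7$,
$$
\frac{\partial F}{\partial x}=-\frac{r-4/7}{x^2}+r(2-p)\le-\frac{49}{9}+4<0 .
$$
So $F$ is at least its value at $x=y=3/7$, which is positive by case (C).

In case (D), discard the nonnegative third term of (11). Concavity of $\rho$ gives $r\ge1.6+0.4p$, and $x\ge4/7$ gives $rx\ge0.9$. Since $y\ge4/7$,
$$
F\ge3.2+0.8p-1.1(1-p)-1.75(1+p)=0.35+0.15p>0 .
$$
This completes the proof. ∎

**Remark 3.** Any algorithm that is near-optimal among two-source cyclic schedulers, such as that of [1], inherits these guarantees for the weighted AoI, up to its own tolerance.

## V. Optimality of the Constants

Fix $p_1$ and $p_2$. Let $G_T$ and $G_A$ be the suprema of $J_C/J_T$ and $J_C/J_A$ over all service time distributions and weights.

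**Theorem 2.** *For two sources and all $p_1,p_2\in[0,1)$,*
$$
G_A=\rho(\bar p),\qquad \frac43\le G_T\le\varphi .
$$
*If $\min(p_1,p_2)=0$, then $G_T=\varphi$.*

*Proof.* The upper bounds are Theorem 1. For the lower bounds, call either source $S_1$ and write $p=p_1$. Fix $\mu>0$, let $\epsilon\to0$, and take $w_2=\epsilon$ and
$$
X_1=\begin{cases}1/\epsilon&\text{with probability }\mu\epsilon^2,\\0&\text{otherwise,}\end{cases}
\qquad
X_2=\begin{cases}1&\text{with probability }\epsilon,\\0&\text{otherwise.}\end{cases} \tag{13}
$$
Then $s_1=\mu\epsilon$, $\mathbb E[X_1^2]=\mu$ and $\kappa_2\to1/2$. Put $c=(1+p)/(1-p)$. By Lemma 1 and the inequality of arithmetic and geometric means, every cyclic scheduler has
$$
\bar\Delta_1\ge\kappa_2+\frac{(1+p)\sigma_1}{2y_1}+y_1(\kappa_1-\kappa_2)\ge\kappa_2+\sqrt{2(1+p)\sigma_1(\kappa_1-\kappa_2)} .
$$
Consequently,
$$
\liminf_{\epsilon\to0}J_C\ge\tfrac12+\sqrt{c\mu}. \tag{14}
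$$

The competing schedulers work in rounds. A round starts with a burst of services of $S_1$. It then serves $S_2$ until a service of length $1$ occurs.

For both burst rules below, the round lengths are i.i.d., with mean $1+O(\epsilon)$ and bounded second moment. The first service of $S_2$ in each round succeeds independently with probability $1-p_2$. Hence $\bar\Delta_2$ stays bounded, and $w_2\bar\Delta_2\to0$.

Let $B$ be the mean number of services in a burst, and let $a$ be the steady-state mean age of $S_1$ at the end of a burst. The expected area under $\Delta_1$ is $B\mu/2+O(\epsilon)$ during the burst and $a+1/2$ during the rest of the round. By the renewal-reward theorem, the weighted AoI is
$$
\tfrac12+a+\tfrac12B\mu+o(1). \tag{15}
$$

*Age-aware bursts.* Serve $S_1$ until it succeeds. Then $B=1/(1-p)$ and $a=s_1\to0$. Put $r=\rho(p)$ and $\mu=(1-p^2)/r^2$. By (14) and (15),
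$$
G_A\ge\frac{1+2(1+p)/r}{1+(1+p)/r^2}=\frac{2r-1}{2-1/r}=r .
$$
Choosing $S_1$ to be the source with $p_1=\bar p$ proves the first claim.

*Timing-aware bursts.* Serve $S_1$ exactly $k$ times. Then $B=k$ and $a=p^k(a+1)+O(\epsilon)$. With $b=(1+p^k)/(1-p^k)$, we obtain $G_T\ge(1+2\sqrt{c\mu})/(b+k\mu)$. Taking $\mu=c/(rk)^2$ shows, for any $r>0$, that
$$
br^2-r\le c/k\quad\Longrightarrow\quad G_T\ge r. \tag{16}
$$
For $p=0$ and $k=1$, this gives $G_T\ge\varphi$.

It remains to verify the condition in (16) for $r=4/3$. If $p\le1/4$, take $k=1$. Then $b=c\le5/3$, and the condition $7c/9\le4/3$ holds.

If $p>1/4$, let $\ell=\ln(1/p)<1.4$, and choose $k$ with $t=k\ell\in[2.1,3.5]$. Since $c=\coth(\ell/2)\ge2/\ell$, it suffices that
$$
t+\frac{8t}{e^t-1}\le\frac92 .
$$
The left side is convex and is below $4.45$ at both endpoints. ∎

**Remark 4.** The services of length zero are only a convenience. Adding $\epsilon^3$ to every service time in (13) leaves the limits unchanged.

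The distributions in (13) are highly variable. A strict gain is nevertheless present for ordinary distributions, including the exponential ones used in [1]. The proof is an interchange argument in the style of [12].

**Theorem 3.** *Let $N=2$. If $X_1$ and $X_2$ both have unbounded support and $w_1/\sigma_1\ne w_2/\sigma_2$, then $J_T<J_C$.*

*Proof.* Label the sources so that $\omega=s_1s_2(w_1/\sigma_1-w_2/\sigma_2)>0$. By Lemma 1, $J_C$ is approached by uniform arrangements whose time shares stay away from $0$ and $1$. There is therefore an $L$ such that none of them serves one source more than $L$ times in a row. Fix one of these schedules. The constants below do not depend on which one is fixed.

Divide the schedule into blocks of $M=2L+2$ services. After its first position, each block contains an adjacent pair $S_2S_1$. Select one such pair per block. The new scheduler reverses this pair whenever the service just before it has length $Z>h$, where $h$ is chosen below.

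Let $\hat a_i$ be the conditional mean age of $S_i$ given the past service times. A service of $S_j$ of length $X$ replaces $\hat a_j$ by $p_j\hat a_j+X$ and adds $X$ to the other coordinate. Its conditional expected weighted area is $s_j(w_1\hat a_1+w_2\hat a_2+K_j)$.

Introduce the reversal rule one block at a time, in chronological order. From state $\hat a$, a reversal changes the expected weighted area during the pair by
$$
-s_1s_2\left(\frac{w_1\hat a_1}{\sigma_1}-\frac{w_2\hat a_2}{\sigma_2}\right).
$$
It changes the expected state after the pair by $\big((1-p_1)s_2,\,-(1-p_2)s_1\big)$. The later schedule is still deterministic, and every block serves both sources. This perturbation therefore decays geometrically, and its total later cost is bounded by a constant.

Just before the pair, $\hat a_1\ge Z$ and $\hat a_2\le Z+\hat a_2^-$, where $\hat a_2^-$ is the value one service earlier. This value is independent of $Z$. Its mean is bounded because every block serves $S_2$.

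Thus, for some constant $C$, introducing the rule in one block changes the expected weighted area by at most $\mathbb E[(C-\omega Z)\mathbf 1\{Z>h\}]$. With $h=(C+1)/\omega$, each block saves at least $\delta=\min_i\mathbb P(X_i>h)>0$.

Expected block lengths are unchanged, and the limits in (1) exist because the block rules repeat periodically. Hence $J_T\le J_C-\delta/(M\max_i s_i)$. ∎

## VI. More Than Two Sources

**Theorem 4.** *For every $N$, we have $J_C\le2J_T$ and $J_C\le(2+\bar p)J_A$. There is a three-source system without drops for which $J_C>1.62\,J_T>\varphi J_T$.*

*Proof.* Take $x$ from Lemma 2. By (3) and (5),
$$
U_i(x)\le\left(s_i+\frac{(1+p_i)\sigma_i}{2x_i}\right)+\sum_j x_jK_j\le\left(\frac{1+p_i}{\gamma_i}+1\right)\bar\Delta_i .
$$
Applying Lemma 1 with time shares tending to $x$ gives both upper bounds.

For the example, take $X_1$ from (13) with $\mu=0.38$. Let $X_2=2$ with probability $0.01$ and $X_3=1$ with probability $\epsilon$, each being zero otherwise. Take $w=(0.95-\epsilon,\,0.05,\,\epsilon)$. Then $s_2=0.02$, $\kappa_2=0.99$ and $\kappa_3\to1/2$. As in (14),
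$$
J_C\ge w_2s_2+\kappa_3+\sum_{i=1}^2\sqrt{2w_is_i(\kappa_i-\kappa_3)} .
$$
As $\epsilon\to0$, the right side tends to $0.501+\sqrt{0.361}+\sqrt{0.00098}>1.133$.

Now consider rounds that serve $S_1$ and then $S_2$. If the service of $S_2$ has length zero, the round continues with $S_3$ until a service of length $1$ occurs.

For both $S_1$ and $S_2$, the times between samples are i.i.d. Their mean tends to $1.01$ and their second moment to $1.41$. Also, $\bar\Delta_3$ stays bounded. The weighted AoI therefore tends to
$$
\frac{1.41}{2.02}+0.05\cdot0.02<0.6991 .
$$
Since $1.133/0.6991>1.62$, the claim holds for small $\epsilon$. ∎

## VII. Numerical Results

The table evaluates the two-source formulas for $p_1=p_2=p$. The lower bound on $G_T$ is the positive root of $br^2-r=c/k$ from (16), rounded down.

| $p$ | $0$ | $0.1$ | $0.5$ | $0.9$ |
|---|---|---|---|---|
| $G_A=\rho(p)$ | 1.618 | 1.662 | 1.823 | 1.966 |
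| Lower bound on $G_T$ | 1.618 | 1.489 | 1.366 | 1.353 |
| Burst length $k$ | 1 | 1 | 4 | 26 |

Even when nine packets in ten are dropped and none is acknowledged, ignoring the service times can raise the optimal weighted AoI by more than 35%.

## VIII. Conclusion

For two sources and non-preemptive schedulers that never idle, the worst-case price of cyclic scheduling is the golden ratio against schedulers that observe the service times. It is $(1+\sqrt{5+4\bar p})/2$ against schedulers that also observe the drops. Two questions remain open: the exact value of $G_T$ when both drop probabilities are positive, and the exact constants for three or more sources.
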